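# The Price of Disagreement in Learning Consumer Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company shows subsets of $K$ products to consumers, records their choices, and wants to name the best product with probability at least $1-\delta$. The worst-case optimal policies for this problem assume that choice probabilities are $p$-separable with respect to one common ranking. We ask how much harder the problem becomes when consumers agree on the best product and on nothing else. Each consumer may order the other products differently, and that order may be chosen adversarially in response to the display and to past votes. If all displays are available at equal cost, disagreement is free. The minimax number of votes is unchanged to first order, and Nested Elimination with a deadline attains it with an additive term that is bounded in $\delta$. The resulting class of vote distributions is the largest convex, label-symmetric class that can be learned at this rate. If the cost or availability of a display depends on its size, disagreement multiplies the minimax cost by at most $4/3$. For arbitrary monotone display costs the factor is at most $2$. Both constants hold for every $K$ and $p$, and neither can be improved.

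*Key words:* preference learning, maximum selection, heterogeneous consumers, dynamic assortments, adversarial hypothesis testing

## 1. Introduction

**Problem Overview.** Feng, Caldentey and Ryan (2022), henceforth FCR, study a company that uses consumer votes to choose among $K$ versions of a product. They assume that a single ranking governs every display, with each version chosen at most $p$ times as often as any better one. The hardest such preference is their *Ordinal Attraction* (OA) model, in which vote shares are proportional to $1,p,p^2,\dots$. It requires about $T^{\mathrm{OA}}\log(1/\delta)$ votes, for an explicit constant $T^{\mathrm{OA}}$ that is bounded in $K$.

The company wants only the best version, but the assumption orders all of them, and it fails under mild heterogeneity. Take $K=3$ and $p=1/2$, with two equally large segments whose vote shares are $(4,2,1)/7$ and $(4,1,2)/7$. Both follow the OA model and both favor version 1. Their mixture has a tie, so it is not separable for any parameter below one.

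The ranking also appears to be useful. The optimal displays of FCR are nested because low-ranked versions can be dismissed quickly. In a mixture of segments, no version need be low-ranked.

We therefore study the *price of disagreement*. This is the minimax cost of learning from consumers who share only a favorite, divided by the minimax cost of learning from consumers who share a ranking.

**Summary of Methodology and Results.** We determine the supremum of this price, over $K$, $p$ and the display costs, in three settings.

| Cost or availability of a display | Supremum of the price | Result |
|---|---|---|
| The same for all displays | $1$ | Theorem 1 |
| Depends only on its size | $4/3$ | Theorems 3 and 4 |
| Monotone under inclusion | $2$ | Theorems 3 and 4 |

The upper bounds hold against an adaptive adversary, who has complete control of the vote whenever the favorite is not displayed. The lower bounds need only independent votes from a finite mixture of OA segments.

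Theorem 2 shows that our assumption on consumers cannot be weakened without raising the rate above $T^{\mathrm{OA}}$. Proposition 2 shows that the choice of policy matters. The Myopic Tracking Policy of FCR is worst-case optimal under a common ranking, but it can be slower than the minimax rate by a factor approaching $K-1$ under a mixture.

## 2. Related Literature

**Methodology:** We draw on three lines of work.

1. *Selection from choice-based feedback.* The closest papers are FCR and Yang and Feng (2026). FCR introduce the model and solve its max-min problem. Our weights $\nu_n$ are a multiple of their dual solution, and our elementary bets are their OA likelihood ratios. Yang and Feng introduce Nested Elimination. They prove its worst-case optimality on the $p$-separable class, with a remainder bounded in $\delta$, and they also study display capacities. They regard the common ranking as central to the formulation and show that segment rankings cannot in general be recovered from a mixture. We use their algorithm and their union bound over surviving sets. Our contribution is to show that the guarantee does not need the ranking.

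2. *Selection without a ranking.* Haddenhorst et al. (2021) give nearly matching bounds for identifying a generalized Condorcet winner, that is, an item that is the most likely choice in every display containing it. Our favorite is such a winner. We ask how dominant it must be for the exact rate $T^{\mathrm{OA}}$ to survive.

3. *Adversarial and active testing.* Brandão et al. (2020) show that an adaptive adversary does not change the Stein exponent for testing two convex sets. Modak et al. (2023) treat binary testing with controlled inputs. These results work with convex hulls, and we measure the loss caused by passing to the hull. Our Lemma 4 combines standard ideas: guessing and then verifying (Karnin 2016), approachability (Blackwell 1956), online learning for the max-min problem of Chernoff (1959) as in Degenne et al. (2019), and e-variables (Grünwald et al. 2024). The new ingredients are the explicit e-variables of Lemmas 5 and 6 and their sharp analysis.

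**Applications:** FCR point out that their class does not adequately represent multiple consumer segments, and they propose requiring separation only for the top version. Our class covers segments with a common favorite. It also allows display effects, drifting tastes and social influence among the other versions.

## 3. Roadmap of Analysis and Results

Section 4 describes by linear inequalities the vote distributions of consumers who share a favorite. Each inequality says that a certain bet against the favorite cannot be profitable. A policy may therefore dismiss a version once its bets against that version have multiplied their capital by about $1/\delta$.

Section 5 treats equal costs. Mixing segments slows the growth of evidence against some versions and speeds it up against others. Lemma 1 shows that, under the dual weights of FCR, the net effect is never negative.

Section 6 treats general costs, where other weights arise and the net effect can be negative. We split any weight vector into layers of equally weighted versions. For each layer we construct bets that retain $3/4$ of the OA evidence if the favorite is displayed, and about $1/2$ if it is not. All proofs are in the appendices.

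## 4. Model and Problem Formulation

Fix $K\ge2$ and a known $p\in(0,1)$. A *display* is a set $S\subseteq[K]$ with $|S|\ge2$. Put
$$\varepsilon=\log(1/p),\qquad H_n=\sum_{i=0}^{n-1}p^i,\qquad h_n=pH_n,\qquad x_n=\frac{h_n}{n},\qquad s_n=\sum_{i=1}^{n-1}(p^{i-1}-p^{n-1}).$$
The sequence $s_n=H_n-np^{n-1}$ is strictly increasing, and $s_1=0$.

The *$p$-separable* class $\mathcal M_p$ consists of the full-support choice models $f$ that admit a ranking such that $f(j|S)\le pf(i|S)$ whenever $i,j\in S$ and $i$ is ranked above $j$. For a ranking $\sigma$, the OA model $f_\sigma\in\mathcal M_p$ gives probability $p^{j-1}/H_{|S|}$ to the $j$th best member of $S$.

**Definition 1 ($p$-Dominance).** For $b\in S$, let $\mathcal C_b(S)$ be the set of distributions $g$ on $S$ such that
$$g(A)\le h_{|A|}\,g(b)\qquad\text{for every }A\subseteq S\setminus\{b\}.\tag{1}$$

Equivalently, within any $r$ displayed versions that include $b$, version $b$ receives at least its OA share $1/H_r$. In particular, $g(b)\ge1/H_{|S|}$.

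**Proposition 1.** *$\mathcal C_b(S)$ is the closed convex hull of the distributions $f(\cdot|S)$ for which $f\in\mathcal M_p$ ranks $b$ first.*

**Definition 2 (Crowds).** A *crowd* specifies a favorite $b\in[K]$ and, for every history and display, the distribution of the next vote. It is *stationary* if these distributions do not depend on the history. It belongs to the class $\mathcal D_p$ if the distribution lies in $\mathcal C_b(S)$ whenever the display $S$ contains $b$. Nothing is assumed when $b\notin S$.

Thus $\mathcal D_p$ contains $\mathcal M_p$, together with all mixtures of $p$-separable segments that have a common favorite.

**The Company's Decision Problem.** A policy chooses displays $S_1,S_2,\dots$ adaptively, stops at a time $\tau$, and names a version. It is *$\delta$-accurate* on a class $\mathcal M$ if, for every crowd in $\mathcal M$, it stops almost surely and names the favorite with probability at least $1-\delta$.

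Showing $S$ costs $c(S)\in(0,\infty]$, where infinite cost means that $S$ is unavailable. We assume that every two versions belong to some display of finite cost. Define
$$T(\mathcal M,c)=\inf\ \sup_{f\in\mathcal M}\ \limsup_{\delta\downarrow0}\frac{\mathbb E_f\big[\sum_{t\le\tau}c(S_t)\big]}{\log(1/\delta)},\qquad \rho(c)=\frac{T(\mathcal D_p,c)}{T(\mathcal M_p,c)},$$
where the infimum is over families of $\delta$-accurate policies indexed by $\delta$. The ratio $\rho(c)\ge1$ is the price of disagreement.

For unit costs, FCR (Theorems 1, 6 and 7 and Proposition 2) show that
$$T(\mathcal M_p,1)=T^{\mathrm{OA}}:=\frac1\varepsilon\sum_{n=2}^K\nu_n,\qquad \nu_2=\frac{1+p}{s_2},\qquad \nu_n=\frac{p^{n-1}}{s_n}\quad(n\ge3).\tag{2}$$
In their notation, $T^{\mathrm{OA}}=1/I_*^{\mathrm{OA}}$. By construction,
$$\sum_{m=2}^n\nu_ms_m=H_n\qquad(n\ge2).\tag{3}$$

## 5. Learning Without a Common Ranking

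### 5.1. Worst-Case Optimality of Nested Elimination

We use the algorithm of Yang and Feng (2026) with a deadline added. Without one, an adversary could keep the vote tied forever after the favorite had been eliminated by mistake.

**Algorithm 1** (Nested Elimination with a Deadline)

- INPUT: $M=\lceil\log(2^K/\delta)/\varepsilon\rceil$ and $\bar t=\lceil 8(M+\log(2K/\delta))/(1-p)^4\rceil$.
- STEP 0: Set $S=[K]$ and set all vote counts $W_i$ to zero.
- STEP 1: While $\Lambda:=\sum_{i\in S}(W_i-\min_{j\in S}W_j)\ge M$, remove from $S$ one version with the smallest count.
- STEP 2: If $|S|=1$ or $\bar t$ votes have been taken, stop and name a member of $S$. Otherwise display $S$, record the vote, and return to Step 1.

**Theorem 1 (Disagreement Is Free).** *For every $\delta\in(0,1)$, Algorithm 1 is $\delta$-accurate on $\mathcal D_p$. There is a constant $C$, depending only on $K$ and $p$, such that*
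$$\sup_{f\in\mathcal D_p}\mathbb E_f[\tau]\le T^{\mathrm{OA}}\log(1/\delta)+C.$$
*Consequently $\rho(1)=1$.*

The proof rests on one inequality. For a display of size $n$, define $\gamma_1,\dots,\gamma_n$ by the identity
$$\sum_{j=1}^n\gamma_jV_j=\sum_{m=2}^n\nu_m\sum_{i<m}(V_i-V_m),\qquad V\in\mathbb R^n.\tag{4}$$
A *listing* of $S$ is an ordering $\pi=(\pi_1,\dots,\pi_n)$ of $S$ with $\pi_1=b$.

**Lemma 1.** *We have $\gamma_2<\dots<\gamma_n<0$. For every $g\in\mathcal C_b(S)$ and every listing $\pi$,*
$$\sum_{j=1}^n\gamma_j\,g(\pi_j)\ge1,$$
*with equality if and only if $g(\pi_j)=p^{j-1}/H_n$ for all $j$.*

### 5.2. The Largest Class with the OA Rate

A *response family* $\mathcal R$ assigns to each display $S$ and each $b\in S$ a convex set $\mathcal R_b(S)$ of distributions on $S$. We require it to be invariant under relabeling of the versions and to contain the OA distributions that rank $b$ first. Convexity means that segments may be mixed. Let $\mathcal M(\mathcal R)$ be the class obtained by replacing $\mathcal C$ with $\mathcal R$ in Definition 2.

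**Theorem 2 (Maximality).** *If $\mathcal R_b(S)\subseteq\mathcal C_b(S)$ for all $b$ and $S$, then $T(\mathcal M(\mathcal R),1)=T^{\mathrm{OA}}$. Otherwise $T(\mathcal M(\mathcal R),1)>T^{\mathrm{OA}}$. Both statements remain true if the class is restricted to stationary crowds with full support.*

**Remark 1.** The relaxation (A-5) proposed by FCR keeps only the inequalities in (1) with $|A|=1$. For $K\ge3$ it admits shares proportional to $(1,p,p)$, which violate (1). It therefore has a strictly larger minimax rate. $\diamond$

### 5.3. Discussion of the Myopic Tracking Policy

The Myopic Tracking Policy (MTP) of FCR fits an OA ranking by maximum likelihood and displays its top segments with fixed probabilities. It stops when the log-likelihood ratio against every OA model with a different favorite reaches $\log(1/\delta)$ plus a constant.

Let $\bar f$ be the uniform mixture of the OA models that rank version 1 first, and let $\mathrm{id}$ be the identity ranking.

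**Proposition 2.** *For $\vartheta\in(0,1)$ and $f=(1-\vartheta)\bar f+\vartheta f_{\mathrm{id}}\in\mathcal D_p$, MTP satisfies*
$$\liminf_{\delta\downarrow0}\frac{\mathbb E_f[\tau]}{T^{\mathrm{OA}}\log(1/\delta)}\ge\frac{s_K}{(1-\vartheta)(1-x_{K-1})+\vartheta s_K}.$$
*The right side tends to $K-1$ as $\vartheta\downarrow0$ and then $p\uparrow1$.*

So MTP and Nested Elimination have the same worst-case rate on $\mathcal M_p$, but their worst-case rates on $\mathcal D_p$ differ by an unbounded factor. MTP shows the full menu just often enough to dismiss the last version of an OA ranking. Nested Elimination keeps showing it until some version has actually been dismissed.

## 6. Worst-Case Analysis under Display Costs

Call $c$ *size-based* if $c(S)$ depends only on $|S|$. This covers capacity limits, displays of one fixed size, and payments per item shown. Call $c$ *monotone* if $c(S)\le c(S')$ whenever $S\subseteq S'$. This covers version-specific prototype costs and downward-closed assortment constraints.

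**Theorem 3 (Upper Bounds on the Price).** *For every $K$ and $p$:*

*(i) if $c$ is size-based, then $\rho(c)\le4/3$;*

*(ii) if $c$ is monotone, then $\rho(c)\le2$.*

**Theorem 4 (Tightness).**

*(i) Fix $\kappa\ge2$. Let $c(S)=1$ if $|S|\le\kappa$, and $c(S)=\infty$ otherwise. Then*
$$\liminf_{p\uparrow1}\ \liminf_{K\to\infty}\ \rho(c)\ge\frac43\cdot\frac{\kappa^2+\kappa}{\kappa^2+\kappa+2}.$$

*(ii) Let pairs containing version 1 cost $2$, let other pairs cost $1$, and let larger displays be unavailable. Then, with $v=\varepsilon/2$,*
$$\rho(c)\ge\frac{K-1}{K+1}\cdot\frac{v\tanh v}{\log\cosh v}.$$
*The right side tends to $2$ as $K\to\infty$ and $p\uparrow1$.*

The bound in (i) is $8/7$ for a capacity of three and tends to $4/3$ as the capacity grows. Hence Theorem 1 is not a general property of passing to convex hulls. It depends on the company's freedom to use displays of every size.

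## 7. Concluding Remarks and Further Directions

For selecting the best version at the OA rate, the inequalities (1) can replace the common ranking, and none of them can be relaxed. The ranking has first-order value only when displays are restricted or unequally priced. In the two cost families studied here, it saves at most one quarter and one half of the cost, respectively.

Two questions remain open. We have not optimized the dependence of the constant in Theorem 1 on $K$ and $p$. We have also assumed that every consumer has the same favorite, and it would be useful to know the price when a small minority favors another version.

## References

Blackwell D (1956) An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6(1):1–8.

Brandão FGSL, Harrow AW, Lee JR, Peres Y (2020) Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Trans. Inform. Theory* 66(8):5037–5054.

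Chernoff H (1959) Sequential design of experiments. *Ann. Math. Statist.* 30(3):755–770.

Degenne R, Koolen WM, Ménard P (2019) Non-asymptotic pure exploration by solving games. *NeurIPS*.

Edmonds J (1970) Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, 69–87.

Feng Y, Caldentey R, Ryan CT (2022) Robust learning of consumer preferences. *Oper. Res.* 70(2):918–962. Result numbers refer to the submitted manuscript.

Grünwald P, de Heide R, Koolen WM (2024) Safe testing. *J. Roy. Statist. Soc. B* 86(5):1091–1128.

Haddenhorst B, Bengs V, Hüllermeier E (2021) Identification of the generalized Condorcet winner in multi-dueling bandits. *NeurIPS*.

Karnin Z (2016) Verification based solution for structured MAB problems. *NIPS*.

Kaufmann E, Cappé O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* 17(1):1–42.

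Modak E, Sangwan N, Bakshi M, Dey BK, Prabhakaran VM (2023) Hypothesis testing for adversarial channels: Chernoff–Stein exponents. arXiv:2304.14166.

Yang J, Feng Y (2026) Learning to select and rank from choice-based feedback: A simple nested approach. arXiv:2307.09295, version of August 2026. Preliminary version in *ICML* 2023.

## Appendix A: Proof of Proposition 1 and Common Tools

**Proof of Proposition 1.** In a $p$-separable distribution $g$, the $j$th best rival of $b$ has probability at most $p^jg(b)$. Hence (1) holds. Also, $\mathcal C_b(S)$ is closed and convex.

Conversely, (1) says that $(g(i)/g(b))_{i\ne b}$ lies in the polymatroid of the increasing submodular function $A\mapsto h_{|A|}$. By the greedy characterization of Edmonds (1970), its vertices are the permutations of the vectors $(p,\dots,p^j,0,\dots,0)$. After adjoining the entry $1$ for $b$ and normalizing, each vertex is a limit of $p$-separable distributions. Normalization maps convex combinations to convex combinations, with different weights. ∎

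**Lower bounds.** Let $D_S(f\|f')$ be the Kullback–Leibler divergence between $f(\cdot|S)$ and $f'(\cdot|S)$. Let $N_S$ be the number of times $S$ is displayed.

**Lemma 2** (Kaufmann et al. 2016; inequality (32) of FCR). *Let $f,f'$ be stationary, full-support crowds with different favorites, and let $\delta\le1/2$. A policy that is $\delta$-accurate on both, and has $\mathbb E_f[\tau]<\infty$, satisfies*
$$\sum_S\mathbb E_f[N_S]\,D_S(f\|f')\ge(1-2\delta)\log\frac{1-\delta}{\delta}.$$

Suppose that $f\in\mathcal M$ has favorite $b$ and that $f^m\in\mathcal M$ has favorite $m$ for each $m\ne b$, all stationary with full support. Averaging Lemma 2 with a probability vector $\mu$ gives
$$\frac1{T(\mathcal M,c)}\le\max_S\frac1{c(S)}\sum_{m\ne b}\mu_mD_S(f\|f^m).\tag{5}$$

Let $\sigma[m]$ be the ranking $\sigma$ with $m$ moved to the top. A direct calculation (FCR, Lemma 6) gives
$$D_S(f_\sigma\|f_{\sigma[m]})=\varepsilon s_j/H_{|S|}\quad\text{if $m$ is the $j$th best member of $S$ under $\sigma$}.\tag{6}$$
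The divergence is zero if $m\notin S$.

**Bets.** For $m\in S$, a *bet against $m$ on $S$* is a function $e:S\to(0,\infty)$ with $\mathbb E_g[e]\le1$ for all $g\in\mathcal C_m(S)$. For $m\notin S$, the only bet we allow is $e\equiv1$. If $m$ is the favorite of a crowd in $\mathcal D_p$, a running product of predictably chosen bets against $m$ is a nonnegative supermartingale.

For $A\subseteq S\setminus\{m\}$, the *elementary bet* $e^A$ equals $1/p$ on $A$, $p^{|A|}$ at $m$, and $1$ elsewhere. It is a bet because every distribution $g$ on $S$ satisfies
$$\mathbb E_g[e^A]-1=(1/p-1)\big(g(A)-h_{|A|}\,g(m)\big).\tag{7}$$

**Lemma 3.** *Let $|S|=n$ and $e(m)=a>0$, and let the other values of $e$ be $e_1\ge\dots\ge e_{n-1}\ge1$. If $a+\sum_jp^je_j\le H_n$, then $e$ is a bet against $m$.*

*Proof.* Put $e_n=1$, and let $A_j$ be the set of versions carrying the values $e_1,\dots,e_j$. Summation by parts and (1) give
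$$\sum_{i\ne m}g(i)(e(i)-1)=\sum_{j<n}(e_j-e_{j+1})\,g(A_j)\le g(m)\sum_{j<n}p^j(e_j-1)\le g(m)(1-a).\qquad∎$$

## Appendix B: Proof of Theorem 1

### B.1. Proof of Lemma 1

For $m\ge3$,
$$\frac1{\binom m2\nu_m}=\frac{\sum_{k=1}^{m-1}(p^{-k}-1)}{\sum_{k=1}^{m-1}k}.$$
For $m=2$ the left side is smaller than the right side. The right side is a running weighted average of the strictly increasing sequence $(p^{-k}-1)/k$. Hence $\binom m2\nu_m$ is strictly decreasing, which means that
$$(j+1)\nu_{j+1}<(j-1)\nu_j\qquad(j\ge2).\tag{8}$$

By (4), $\gamma_j=\sum_{m=j+1}^n\nu_m-(j-1)\nu_j$ for $j\ge2$. Therefore $\gamma_n<0$, and $\gamma_{j+1}-\gamma_j=(j-1)\nu_j-(j+1)\nu_{j+1}>0$ for $2\le j<n$.

Put $z_j=1-\gamma_j$ for $2\le j\le n$, and $z_{n+1}=0$. Then
$$\sum_j\gamma_jg(\pi_j)-1=(\gamma_1-1)g(b)-\sum_{j=2}^n(z_j-z_{j+1})\,g(\{\pi_2,\dots,\pi_j\}).$$
Every coefficient $z_j-z_{j+1}$ is positive. By (1), the right side is at least
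$$g(b)\Big[\gamma_1-1-\sum_{j=2}^n(z_j-z_{j+1})h_{j-1}\Big].$$
Equality holds exactly when all the inequalities used are tight, that is, when $g$ is the OA distribution in the order $\pi$. For that distribution, $\sum_j\gamma_jg(\pi_j)=1$ by (3) and (4). So the bracket is zero. ∎

### B.2. Main Body of Proof

Fix a crowd in $\mathcal D_p$ with favorite $b$. The integer $\Lambda$ increases by at most one with each vote and does not increase at a removal. Hence $\Lambda\le M$ at all times, and $\Lambda=M$ at each removal.

*Step 1: Accuracy.* Suppose that $b$ is removed and the set $A$ survives. Then $A\cup\{b\}$ has been in every display so far, and $\sum_{i\in A}(W_i-W_b)=M$. So the product of the elementary bets $e^{A\cap S_t}$ against $b$ has reached $p^{-M}$. By the maximal inequality for nonnegative supermartingales and a union bound over $A$, version $b$ is removed with probability at most $2^{K-1}p^M\le\delta/2$.

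The only other way to err is for $b$ and some rival $i$ both to remain at the deadline, in which case $W_b-W_i\le M$. While both remain, the increments of $W_b-W_i$ lie in $[-1,1]$ and have conditional mean at least $(1-p)/H_K\ge(1-p)^2$. Define all later increments to be $1$. Since $M\le\bar t(1-p)^2/2$, the Azuma–Hoeffding inequality bounds the probability of this event by
$$\exp\big(-\bar t(1-p)^4/8\big)\le\delta/(2K).$$
Summing over $i$ proves accuracy.

*Step 2: A potential.* While $b\in S$ and $|S|=n$, put
$$\Phi_\pi=\sum_j\gamma_jW_{\pi_j},\qquad \Psi=\min_\pi\Phi_\pi+M\sum_{m=n+1}^K\nu_m,$$
where $\pi$ ranges over listings and the first term is zero if $n=1$. By Lemma 1 and the rearrangement inequality, the minimum is attained by listing the rivals in decreasing order of their counts.

For this listing, each inner sum in (4) is at most $\Lambda\le M$. When a rival is removed, the inner sum with $m=n$ equals $\Lambda=M$. Thus $\Psi$ starts at zero, never exceeds $M\sum_m\nu_m$, and is unchanged by the removal of a rival.

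*Step 3: Smoothing.* Obtain $\tilde\Psi$ from $\Psi$ by replacing the minimum with $-\eta^{-1}\log\sum_\pi e^{-\eta\Phi_\pi}$. Then $0\le\Psi-\tilde\Psi\le\eta^{-1}\log K!$. We claim that, for some $\eta=\eta(K,p)>0$, each vote raises $\tilde\Psi$ by at least one in conditional expectation.

For $n=2$ there is only one listing, and the claim is Lemma 1. Let $n\ge3$, and let $g$ be the current vote distribution. Let $\xi_\pi$ be the increment of $\Phi_\pi$, and put $d_\pi=\mathbb E_g[\xi_\pi]$. By Lemma 1, every $d_\pi$ is at least $1$, and at most one equals $1$. The second smallest $d_\pi$ is continuous in $g$ on the compact set $\mathcal C_b(S)$. It is therefore at least $1+c_0$ for some $c_0=c_0(K,p)>0$.

Let $c_1=c_1(K,p)$ bound all differences $|\xi_\pi-\xi_{\pi'}|$, and choose $\eta\le\min\{1/c_1,\,c_0/c_1^2\}$. Let $\pi^0$ minimize $d_\pi$, and let $q$ be the probability vector with $q_\pi\propto e^{-\eta\Phi_\pi}$. The increment of $\tilde\Psi$ is
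$$\xi_{\pi^0}-\eta^{-1}\log\sum_\pi q_\pi e^{-\eta(\xi_\pi-\xi_{\pi^0})}.$$
Use $\log y\le y-1$, and $e^{-z}\le1-z+z^2$ for $|z|\le1$. The mean of the increment is then at least
$$\sum_\pi q_\pi d_\pi-\eta c_1^2(1-q_{\pi^0})\ge1+(c_0-\eta c_1^2)(1-q_{\pi^0})\ge1.$$

*Step 4: Conclusion.* Let $\tau'\le\bar t$ be the number of votes taken while $b\in S$. There are fewer than $K$ stages between removals. Within each, the gain in $\tilde\Psi$ exceeds the gain in $\Psi$ by at most $\eta^{-1}\log K!$. Steps 2 and 3 and optional stopping give
$$\mathbb E[\tau']\le M\sum_m\nu_m+K\eta^{-1}\log K!.$$
Finally, $\mathbb E[\tau]\le\mathbb E[\tau']+\delta\bar t/2$ by Step 1, and $\delta\bar t$ is bounded for $\delta\in(0,1)$. The definition of $M$ and (2) complete the proof. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 2

**Proof of Theorem 2.** Write $f=f_{\mathrm{id}}$ and $f^k=f_{\mathrm{id}[k]}$. By (8), the sequence $\nu$ is strictly decreasing. For $S=\{i_1<\dots<i_l\}$, equations (3) and (6) therefore give
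$$\frac1\varepsilon\sum_{k=2}^K\nu_kD_S(f\|f^k)=\frac1{H_l}\sum_{j=2}^l\nu_{i_j}s_j\le1,\quad\text{with equality only if }S=[l].\tag{9}$$
By (5), $T(\mathcal M(\mathcal R),1)\ge T^{\mathrm{OA}}$. Theorem 1 now gives the first assertion.

Suppose next that some permitted distribution $g$ violates (1). After relabeling, $g\in\mathcal R_m([n])$ and $g([m-1])>h_{m-1}g(m)$, where $2\le m\le n$. Let $\tilde f^m$ agree with $f^m$ except on the display $[n]$, where it equals $(1-\vartheta)f^m+\vartheta g$. For $\vartheta\in[0,1)$, this is a stationary, full-support crowd in $\mathcal M(\mathcal R)$.

On $[n]$, the ratio $f/f^m$ is the elementary bet $e^{[m-1]}$. By (7),
$$\frac{d}{d\vartheta}D_{[n]}(f\|\tilde f^m)\Big|_{\vartheta=0}=1-\mathbb E_g\big[e^{[m-1]}\big]<0.$$
Fix a small $\vartheta>0$, so that this divergence falls by some $\Delta>0$.

Assume for contradiction that $T(\mathcal M(\mathcal R),1)=T^{\mathrm{OA}}$. Take a limit point of the vectors $(\mathbb E_f[N_S]/\log(1/\delta))_S$ along near-optimal policies with $\delta\downarrow0$. By Lemma 2, this is a vector $y\ge0$ with $\sum_Sy_S\le T^{\mathrm{OA}}$ and
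$$\sum_Sy_SD_S(f\|f^k)\ge1+\Delta\,y_{[n]}\,\mathbb I\{k=m\}\qquad(2\le k\le K).$$

Multiply by $\nu_k/\varepsilon$, sum over $k$, and apply (9). It follows that $y_{[n]}=0$, that $y$ is supported on the sets $[l]$, and that every constraint is tight. By (6), tightness reads
$$\sum_{l\ge k}\frac{y_{[l]}}{H_l}=\frac1{\varepsilon s_k}\qquad(2\le k\le K).$$
Since $s_k$ is strictly increasing, every $y_{[l]}$ is positive. This contradicts $y_{[n]}=0$. ∎

**Proof of Proposition 2.** Run the display rule of MTP indefinitely. It does not depend on $\delta$. We use two facts from FCR (Theorem 4 and Proposition 3).

- After the first vote, $[K]$ is displayed at each step with a fixed probability $\lambda$ satisfying $\lambda\varepsilon s_K/H_K=1/T^{\mathrm{OA}}$.
- The fitted ranking minimizes the sum of $w_{ij}$ over the pairs in which it places $j$ above $i$. Here $w_{ij}$ counts the votes for $i$ in displays that contain $j$.

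Under $f$, we have $f(i|S)>f(j|S)$ whenever $i<j$ belong to $S$. So the increments of $w_{ij}-w_{ji}$ are bounded and have conditional means bounded below by a positive constant. Almost surely all these differences tend to infinity, and the fitted ranking is eventually $\mathrm{id}$. From then on, version $K$ appears only in the full display.

The stopping statistic is eventually at most the log-likelihood ratio of $f_{\mathrm{id}}$ to $f_{\mathrm{id}[K]}$. By the strong law, this ratio grows at the rate
$$\lambda\varepsilon\sum_{i<K}\big(f(i|[K])-f(K|[K])\big)=\frac{(1-\vartheta)(1-x_{K-1})+\vartheta s_K}{s_K\,T^{\mathrm{OA}}}.$$
Hence $\liminf\tau/\log(1/\delta)$ is almost surely at least the reciprocal of this rate, and Fatou's lemma gives the bound. The limit follows from $s_K\sim\varepsilon K(K-1)/2$ and $1-x_{K-1}\sim\varepsilon K/2$ as $p\uparrow1$. ∎

## Appendix D: Proof of Theorem 3

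### D.1. Preliminaries

Let $\sigma$ be a ranking and let $\mu$ be a probability vector on its non-top versions. If $S$ consists of $i_1,\dots,i_n$ in the order $\sigma$, put
$$J_\sigma(\mu,S)=\frac{\varepsilon}{H_n}\sum_{j=2}^n\mu_{i_j}s_j,\qquad \frac1{V(c)}=\min_{\sigma,\mu}\max_S\frac{J_\sigma(\mu,S)}{c(S)}.$$
Our assumption on $c$ gives $0<V(c)<\infty$. By (5) and (6),
$$T(\mathcal M_p,c)\ge V(c).\tag{10}$$

Put $G_r=\varepsilon\sum_{j\le r}s_j$. The next three lemmas are proved in Section D.3.

**Lemma 4 (Guess and Verify).** *Let $\mathcal M\subseteq\mathcal D_p$. Suppose there is a finite set of guesses, each naming a version, and that each crowd in $\mathcal M$ has a correct guess, which names its favorite. Suppose also that there are constants $T,\bar L$ for which the following hold after every history.*

*(a) At cost $O(k)$ one can produce a guess that is correct with probability tending to one as $k\to\infty$, uniformly over crowds and histories.*

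*(b) For every guess naming $b$ and every positive probability vector $\mu$ on $[K]\setminus\{b\}$, there are a finite-cost display $S$ and bets $e_m$ against each $m\ne b$ on $S$, with $|\log e_m|\le\bar L$, such that $\sum_m\mu_m\mathbb E[\log e_m]\ge c(S)/T$ whenever the guess is correct.*

*Then $T(\mathcal M,c)\le T$.*

**Lemma 5 (Favorite Displayed).** *Let $|S|=n$, $b\in S$ and $R\subseteq S\setminus\{b\}$, with $|R|=r-1\ge1$. There are bets $e_m$ against each $m\in R$ such that*
$$\sum_{m\in R}\mathbb E_g[\log e_m]\ge\frac34\cdot\frac{G_r}{H_n}\qquad\text{for all }g\in\mathcal C_b(S).$$

**Lemma 6 (Arbitrary Votes).** *Let $|S|=n$ and $R\subseteq S$, with $|R|=r\ge2$. There are bets $e_m$ against each $m\in R$ such that*
$$\sum_{m\in R}\log e_m(i)\ge k_r\,\frac{G_r}{2H_n}\qquad\text{for all }i\in S,$$
*where $k_2=1-(1-H_2/H_n)/24$ and $k_r=25/24$ for $r\ge3$.*

### D.2. Main Body of Proof

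We apply Lemma 4 to $\mathcal D_p$, taking the guesses to be the versions themselves.

For (a), show every finite-cost display $k$ times. Guess a version that has a strict plurality in each such display containing it, or guess arbitrarily if there is none. At most one version qualifies. By the Azuma–Hoeffding bound in Appendix B, the favorite qualifies with probability tending to one, uniformly.

For (b), fix $b$ and $\mu$. Let $\sigma$ rank $b$ first and the other versions by decreasing $\mu$. Choose $S=\{i_1,\dots,i_n\}$, in the order $\sigma$, with $J_\sigma(\mu,S)\ge c(S)/V(c)$. For $2\le r\le n$, define the layers
$$R_r=\{i_1,\dots,i_r\}\setminus\{b\},\qquad \omega_r=\mu_{i_r}-\mu_{i_{r+1}}\ge0,$$
where $\mu_{i_{n+1}}=0$. Summation by parts gives $J_\sigma(\mu,S)=\sum_r\omega_rG_r/H_n$.

Given bets $e^r_m$ for $m\in R_r$, set
$$e_m=\prod_{r:\,m\in R_r}(e_m^r)^{\omega_r/\mu_m}.$$
The exponents sum to at most one, so $e_m$ is a bet by the weighted arithmetic–geometric mean inequality. Its logarithm is bounded uniformly in $\mu$, because only finitely many bets $e_m^r$ are used. Moreover,
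$$\sum_m\mu_m\log e_m=\sum_r\omega_r\sum_{m\in R_r}\log e_m^r.\tag{11}$$

*Case 1: $b\in S$.* Lemma 5 makes the mean of (11) at least $\frac34J_\sigma(\mu,S)$. For size-based costs we can always reduce to this case, because replacing $i_1$ by $b$ changes neither $c(S)$ nor $J_\sigma(\mu,S)$. Thus (b) holds with $T=\frac43V(c)$, and (10) proves part (i).

*Case 2: $b\notin S$ and $c$ is monotone.* Put
$$\theta=\frac{H_2}{H_n},\qquad P=\frac{\omega_2G_2}{2H_n},\qquad Q=\sum_{r\ge3}\frac{\omega_rG_r}{2H_n},$$
so that $P+Q=\frac12J_\sigma(\mu,S)$. By Lemma 6, the sum (11) is at least
$$P+Q+\frac{Q-(1-\theta)P}{24}.$$
This is at least $P+Q$ if $Q\ge(1-\theta)P$.

Otherwise, display only $\{i_1,i_2\}$, which costs no more than $S$, and use only the layer $r=2$. Lemma 6 with $n=2$ then gives at least
$$\frac{\omega_2G_2}{2H_2}=\frac P\theta\ge P+(1-\theta)P\ge P+Q.$$
Cases 1 and 2 together establish (b) with $T=2V(c)$. By (10), this proves part (ii). ∎

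### D.3. Proofs of Auxiliary Lemmas

**Proof of Lemma 4.** Put $\beta=\log(2/\delta)$ and $\eta=\beta^{-1/2}$. The policy repeats the following round until it accepts.

1. Make a guess with $k=\lceil\sqrt\beta\rceil$, and let $b$ be the version it names. Set $L_m=0$ for all $m\ne b$.
2. Apply (b) with $\mu_m\propto e^{-\eta L_m}$, observe a vote $X$, and add $\log e_m(X)$ to each $L_m$. Repeat until the cost spent in this step is at least $T(\beta+\beta^{3/4})$.
3. Accept $b$ if $\min_mL_m\ge\beta$.

A round uses $O(\beta)$ votes and costs at most $(T+o(1))\beta$.

Consider $U=-\eta^{-1}\log\sum_me^{-\eta L_m}$. It is at most $\min_mL_m$ and starts above $-\sqrt\beta\log K$. By Hoeffding's lemma, each vote raises it by at least $\sum_m\mu_m\log e_m(X)-\eta\bar L^2/2$. If the guess is correct, the final value of $U$ is therefore at least $\beta+\beta^{3/4}-O(\sqrt\beta)$ plus a mean-zero martingale with variance $O(\beta)$.

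By (a) and Chebyshev's inequality, each round accepts with conditional probability $1-o(1)$. So the expected number of rounds is $1+o(1)$.

If $b$ is not the favorite, then the favorite is some $m\ne b$, and $e^{L_m}$ is a supermartingale. Such a round accepts with probability at most $e^{-\beta}=\delta/2$. The total error is thus at most $\delta$ for all small $\delta$. For larger $\delta$, use the policy designed for a smaller value. ∎

**Estimates used in Lemmas 5 and 6.** Put $v=\varepsilon/2$ and
$$\chi(u)=u\coth u-1=\sum_{j\ge1}\frac{2u^2}{u^2+\pi^2j^2}.$$
The series shows that $\chi(u)/u^2$ decreases from $1/3$. The function $\chi(u)/u$ has derivative $u^{-2}-\sinh^{-2}u>0$, so it increases to $1$. Define
$$\ell_k=\log\frac{\sinh kv}{k\sinh v}=\int_1^k\frac{\chi(tv)}{t}\,dt,\qquad B_k=k\ell_k-(k-1)\ell_{k-1},\qquad F_k=\chi(kv)-\chi(v),$$
with $B_1=0$. Then
$$H_k=k\,e^{-(k-1)v+\ell_k},\qquad x_k=e^{-(k+1)v+\ell_k},\qquad G_k=2H_kF_k.\tag{12}$$
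The first two identities are geometric sums. For the third, write $G_k=\varepsilon\sum_{i\le k}(k+1-2i)p^{i-1}$. Then differentiate $\sum_{i\le k}e^{(k+1-2i)v}=ke^{\ell_k}$ in $v$, and use $v\,\partial_v\ell_k=F_k$.

For $k\ge2$,
$$\frac{3(k-1)}{2k}\chi(kv)\le B_k\le2\chi(kv),\qquad F_k\le\Big(1-\frac1{k^2}\Big)\chi(kv).\tag{13}$$
Indeed, $B_k=\ell_k+(k-1)\int_{k-1}^k\chi(tv)\,dt/t$. For $1\le t\le k$, the two monotonicity properties give
$$\frac{t\,\chi(kv)}{k^2}\le\frac{\chi(tv)}{t}\le\frac{\chi(kv)}{k}.$$
Integrating gives the bounds on $B_k$, and taking $t=1$ gives the bound on $F_k$.

Finally, for $\theta\in(0,1]$ and $\zeta\ge0$,
$$-\log(1-\theta+\theta e^{-\zeta})\ge\theta\zeta\Big(1-\tfrac12(1-\theta)(e^\zeta-1)\Big).\tag{14}$$
To see this, write the left side as $\int_0^\zeta\theta\,[1+(1-\theta)(e^t-1)]^{-1}dt$. Then use $(1+z)^{-1}\ge1-z$ and $\int_0^\zeta(e^t-1)\,dt\le\zeta(e^\zeta-1)/2$.

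**Proof of Lemma 5.** If $r=2$, the elementary bet $e^{\{b\}}$ has expected logarithm at least $\varepsilon(1-p)g(b)\ge G_2/H_n$. So let $N=r-1\ge2$.

*Step 1: The bets.* Put
$$x=x_N,\qquad y=px_{N-1},\qquad h=h_{n-1},\qquad \theta=Nx/h,\qquad u=Nv,$$
$$\zeta=\log x-\tfrac{N-1}{N}\log y,\qquad \zeta_+=\max\{\zeta,0\},\qquad w=(1-\theta+\theta e^{-\zeta_+})^{-1},\qquad a=xwe^{-\zeta_+}.$$
By (12), $N\zeta=B_N-2v$. Also $0\le1-\theta\le p^N$.

Here $x$ is the mean of $p,\dots,p^N$ and $y$ is the mean of $p^2,\dots,p^N$, so $px\le y\le x<1$. It follows that
$$1\le w\le e^{\zeta_+}\le x/y\le1/p,\qquad\text{and hence}\qquad w\le a/y\le1/p.$$

For $m\in R$, let $e_m$ equal $1/p$ at $b$, $a$ at $m$, $a/y$ on $R\setminus\{m\}$, and $w$ elsewhere. This is a bet by Lemma 3, because
$$a+1+(N-1)a+w(h-Nx)=1+wh(\theta e^{-\zeta_+}+1-\theta)=H_n.$$
The average $Z=N^{-1}\sum_{m\in R}\log e_m$ equals $\varepsilon$ at $b$, $\log w+\min\{\zeta,0\}$ on $R$, and $\log w$ elsewhere. We must show that $\mathbb E_g[Z]\ge3G_r/(4NH_n)$.

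*Step 2: A scalar inequality.* We claim that
$$\varepsilon+Nx\zeta\ge\frac{3G_r}{4N}+\frac{xv\chi(u)}2.\tag{15}$$
By definition, $G_r=\varepsilon\sum_{0\le i<j\le N}(p^i-p^j)$. Separating the terms with $i=0$ and using (12),
$$G_r=\varepsilon N(1-x)+pG_N=N\big(2v(1-x)+2xF_N\big).$$
Since $\varepsilon+Nx\zeta=2v(1-x)+xB_N$, we obtain
$$\varepsilon+Nx\zeta-\frac{3G_r}{4N}=\frac x2\Big[v\Big(\frac1x-1\Big)+2B_N-3F_N\Big].$$

By (13), $2B_N-3F_N\ge-3\chi(u)/N\ge-uv$. Comparing the sum $x=N^{-1}\sum_{i=1}^Ne^{-2iv}$ with an integral gives $x\le(1-e^{-2u})/(2u)$, which is equivalent to $1/x\ge1+u+\chi(u)$. So the bracket is at least $v\chi(u)$, proving (15).

*Step 3: Conclusion.* If $\zeta\le0$, then $w=1$. By (1), $\mathbb E_g[Z]\ge g(b)(\varepsilon+Nx\zeta)$. The result follows from (15) and $g(b)\ge1/H_n$.

If $\zeta>0$, then $Z=\log w\le\varepsilon$ away from $b$. Therefore $\mathbb E_g[Z]\ge(\varepsilon+h\log w)/H_n$. By (14) and $e^\zeta-1\le\zeta e^\zeta\le\zeta/p$,
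$$Nx\zeta-h\log w\le\frac{x(N\zeta)^2p^{N-1}}{2N}.$$
Now $N\zeta\le B_N\le2\chi(u)$, and $p^{N-1}\le e^{-u}$ because $N\ge2$. Together with $\chi(u)\le u^2/3$, these bound the right side by
$$\tfrac23ue^{-u}\cdot xv\chi(u)\le\tfrac12xv\chi(u).$$
The result again follows from (15). ∎

**Proof of Lemma 6.** Put
$$x=x_{r-1},\qquad \theta=H_r/H_n,\qquad \zeta=B_r/r,\qquad w=(1-\theta+\theta e^{-\zeta})^{-1},\qquad a=wx^{(r-1)/r}.$$
By (13) and $\chi(u)\le u$, we have $0\le\zeta\le\varepsilon$. By (12), $rx^{(r-1)/r}=H_re^{-\zeta}$. Also $1-\theta\le p^r$.

Let $e_m$ equal $a$ at $m$, $a/x$ on $R\setminus\{m\}$, and $w$ elsewhere. We have $a/x\ge w\ge1$ and $ra+w(H_n-H_r)=H_n$. So $e_m$ is a bet by Lemma 3.

For every $i\in S$, $\prod_{m\in R}e_m(i)=w^r$. Since $G_r/(2H_n)=\theta F_r$, inequality (14) gives
$$\frac{r\log w}{G_r/(2H_n)}\ge\frac{B_r}{F_r}\Big(1-\tfrac12(1-\theta)(e^\zeta-1)\Big).\tag{16}$$

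*Case 1: $r\ge3$.* By (13), $B_r/F_r\ge3r/(2r+2)\ge9/8$. Also
$$(1-\theta)(e^\zeta-1)\le p^{r-1}(1-p)\le4/27.$$
So the right side of (16) is at least $\frac98\cdot\frac{25}{27}=\frac{25}{24}$.

*Case 2: $r=2$.* Here $B_2=2\log\cosh v$ and $F_2=v\tanh v$. Put $d=e^\zeta-1=\cosh v-1$. The trapezoid rule with two intervals underestimates the integral of the concave function $\tanh$, so
$$\log\cosh v\ge\frac v4\big(2\tanh(v/2)+\tanh v\big)=\frac{v\tanh v}{4}\big(2+\tanh^2(v/2)\big).$$
Since $\tanh^2(v/2)=d/(d+2)$, this says that $B_2/F_2\ge1+d/(2d+4)$.

If $d\le1/12$, then (16) is at least $1-(1-\theta)/24=k_2$. If $d>1/12$, then $B_2/F_2\ge51/50$, while
$$\tfrac12(1-\theta)d\le\tfrac12p^2d=\tfrac14p^{3/2}(1-\sqrt p)^2\le\tfrac1{64}.$$
In that case (16) is at least $\frac{51}{50}\cdot\frac{63}{64}>1\ge k_2$. ∎

## Appendix E: Proof of Theorem 4

*Step 1: The cost under a common ranking.* In both examples every pair has finite cost. We first record the routine converse of (10), namely $T(\mathcal M_p,c)\le V(c)$.

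Apply Lemma 4 with rankings as guesses. Condition (a) follows by showing each pair $k$ times. For (b), choose $S=\{i_1,\dots,i_n\}$ with $J_\sigma(\mu,S)\ge c(S)/V(c)$. Use the elementary bet $e^{\{i_1,\dots,i_{j-1}\}}$ against $i_j$ for $j\ge2$, and the bet $1$ against all other versions.

Suppose that $\sigma$ is correct, and write $f_j=f(i_j|S)$ and $\phi_j=f_1+\dots+f_j$. Separability gives $f_j\le\phi_jp^{j-1}/H_j$ and $1-\phi_j\le h_{n-j}f_j$. Together these imply $\phi_j\ge H_j/H_n$. The expected logarithm of the bet against $i_j$ is therefore
$$\varepsilon(\phi_j-jf_j)\ge\varepsilon\phi_js_j/H_j\ge\varepsilon s_j/H_n.$$
This proves (b) with $T=V(c)$.

*Step 2: A hard mixture.* Take $\bar f$ from Section 5.3. For $m\ne1$, let $\bar f^m$ be the uniform mixture of the OA models that rank $m$ first and $1$ second. Both mixtures belong to $\mathcal D_p$, and they agree on displays that omit $m$. Let $\Sigma(S)=\sum_{m\ne1}D_S(\bar f\|\bar f^m)$ and $n=|S|$. Below, all weights are to be divided by $H_n$.

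If $1\in S$, then $\bar f$ has weight $1$ at version 1 and $x_{n-1}$ elsewhere. For $m\in S\setminus\{1\}$, $\bar f^m$ has weight $1$ at $m$, $p$ at version 1, and $px_{n-2}$ on any remaining versions. By (12),
$$\Sigma(S)=\frac{n-1}{H_n}\big(\varepsilon(1-x_{n-1})+x_{n-1}B_{n-1}\big).$$

If $1\notin S$, then $\bar f$ is uniform. For $m\in S$, $\bar f^m$ has weight $1$ at $m$ and $x_{n-1}$ elsewhere. Hence
$$\Sigma(S)=n\log(H_n/n)-(n-1)\log x_{n-1}=B_n.$$

By (5) with uniform $\mu$,
$$T(\mathcal D_p,c)\ge(K-1)\min_S\frac{c(S)}{\Sigma(S)}.\tag{17}$$

*Step 3: Part (i).* As $v\downarrow0$,
$$B_k\sim\frac{k(k-1)v^2}{2},\qquad F_k\sim\frac{(k^2-1)v^2}{3},\qquad 1-x_{n-1}\sim nv.$$
The two values of $\Sigma(S)$ are thus asymptotic to $(n-1)(n^2+n+2)v^2/(2n)$ and $n(n-1)v^2/2$. The first is the larger, and it increases with $n$. So $\Sigma^*=\max_{|S|\le\kappa}\Sigma(S)$, which does not depend on $K>\kappa$, satisfies
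$$\Sigma^*\sim\frac{(\kappa-1)(\kappa^2+\kappa+2)}{2\kappa}\,v^2.$$

To bound $V(c)$, fix $\sigma$ and $\mu$, and let $J^*=\max_{|S|\le\kappa}J_\sigma(\mu,S)$. Displaying the top version with its heaviest rival shows that every weight is at most $J^*/(2F_2)$. Displaying it with its $\kappa-1$ heaviest rivals shows that every other weight is at most $J^*/(2F_\kappa)$. The weights sum to one, so
$$V(c)\le\frac{\kappa}{2F_2}+\frac{K}{2F_\kappa}.$$
By Step 1 and (17), $\liminf_{K\to\infty}\rho(c)\ge2F_\kappa/\Sigma^*$. As $v\downarrow0$, this tends to $4\kappa(\kappa+1)/\big(3(\kappa^2+\kappa+2)\big)$.

*Step 4: Part (ii).* A pair containing version 1 has $\Sigma(S)/c(S)=F_2$. Any other pair has $\Sigma(S)/c(S)=B_2\ge F_2$. Thus (17) gives $T(\mathcal D_p,c)\ge(K-1)/B_2$.

For any $\sigma$ and $\mu$, the $K-1$ pairs of adjacently ranked versions have total cost at most $K+1$. Their values of $J_\sigma(\mu,\cdot)$ sum to $2F_2$. Hence $V(c)\le(K+1)/(2F_2)$, and Step 1 gives
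$$\rho(c)\ge\frac{K-1}{K+1}\cdot\frac{2F_2}{B_2}=\frac{K-1}{K+1}\cdot\frac{v\tanh v}{\log\cosh v}.\qquad∎$$
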